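\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hmargin=3.175cm,vmargin=3.175cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\smax}{s_{\max}}

\title{The Price of Holdout: A Tight Welfare Bound for Strategyproof Buyouts of Dispersed Owners with Non-Linear Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Companies often restructure their ownership because a large block of shares is worth more than the sum of its parts. We determine how much welfare a voluntary, self-financing restructuring can guarantee when owners have arbitrary non-decreasing valuations for shares and quasi-linear utilities. The result is asymptotic and concerns dispersed ownership, where none of the $n$ agents holds more than an inverse-polylogarithmic stake. The benchmark is the best \emph{buyout}, in which every owner either leaves or keeps at least her stake, among those that move at most a fraction $\kappa<1$ of the equity. The optimal guarantee is the positive root $\rho$ of
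\[
1-\rho=(\kappa/e)^{\rho}.
\]
It is about $0.688$ when half of the equity changes hands, and it vanishes like $2(1-\kappa)$ as the buyout approaches the whole firm. One prior-free mechanism approaches this bound for all $\kappa$ at once. It is strategyproof and individually rational in expectation, and it balances shares and money in every realization. No mechanism has a better limiting guarantee, even if it knows the priors and needs only Bayesian incentives, interim participation and a balanced budget on average. Against benchmarks that also allow partial sales, the same mechanism approaches $1-\kappa$, which is within a factor of two of optimal.
\end{abstract}

\noindent\textbf{Keywords:} mechanism design, ownership restructuring, partnership dissolution, holdout, control premium, tender offers

\noindent\textbf{JEL Classification:} C72, D82, G34

\newpage
\section{Introduction}

Picture a private company whose equity has spread, through years of fundraising and option grants, over a long list of small holders. One investor would turn the business around if she held half of it. Another cares only about the stake that secures a board seat. Some employees would like a few more shares, and others would like to leave. No market price exists, each of these valuations is private, and nobody can be forced to sell.

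When every owner's value is proportional to her holding, there are good ways to restructure such a company. The Multi-BMBY Mechanism (MBM) of \citet{DKM} lets one threshold bid set a price, at which the high bidders buy out the low bidders. It is strategyproof, voluntary and budget balanced. The related pivot mechanism of \citet{BD} is almost efficient when all stakes are small. But the value of control is not proportional to the holding. \citet{DKM} close their paper by asking about non-linear utilities, and about limits such as a $50\%$ ceiling on any owner's stake.

Non-linear valuations bring in the problem of \emph{holdout}. Say Alice values half of the company at $0.4$ and has no use for less. The holders of $40\%$ of the equity do not value it at all, and the others value it at $1$ per unit. Assembling Alice's block destroys only $0.1$ of value. Yet a single price that attracts half of the shares must be at least $1$, so the block costs $0.5$ and the deal fails. Alice does better by offering each holder the price $1$ with probability $1/6$ and the price $0$ otherwise. She then collects half of the shares for a total of $1/6$. For other distributions of values, no scheme rescues the deal.

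Two extreme cases are understood. If a buyer needs \emph{every} share of a widely held asset, voluntary trade breaks down \citep{MP}. If all trades are small and valuations are concave, it is nearly efficient \citep{McAfee,MUDA}. Ownership restructuring lies between the two, since some owners leave and others stay. We ask how much welfare can be secured in this middle range.

\subsection{Our contribution}

We answer the question for dispersed ownership and arbitrary non-decreasing valuations. As in the MBM, we focus on outcomes in which each owner either sells her whole stake or keeps at least what she had, and we call them \emph{buyouts}. Let $\OPT_\kappa$ be the welfare of the best buyout in which the leaving owners hold at most a fraction $\kappa$ of the equity. With equal shares, this is the best buyout that retains at least $(1-\kappa)n$ of the $n$ owners.

We show that, in the limit of dispersed ownership, the largest fraction of $\OPT_\kappa$ that can be guaranteed is the root $\rho(\kappa)\in(0,1)$ of $1-\rho=(\kappa/e)^\rho$:
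\begin{center}
\begin{tabular}{lccccc}
\toprule
$\kappa$ & $1/10$ & $1/4$ & $1/2$ & $2/3$ & $9/10$\\
\midrule
$\rho(\kappa)$ & $0.96$ & $0.88$ & $0.69$ & $0.52$ & $0.18$\\
\bottomrule
\end{tabular}
\end{center}
The positive half is achieved by a mechanism that we call the Tender Lottery Mechanism (TLM). It uses no prior and does not know $\kappa$. It is strategyproof, individually rational and budget balanced in the sense of \citet{DKM}: the first two hold in expectation over the mechanism's own lottery, and the third holds in every realization (Theorem~\ref{thm:properties}). For any $\eta>0$ it obtains $(\rho(\kappa)-\eta)\OPT_\kappa$ at every profile, provided no stake exceeds $(\ln n)^{-k}$ for a constant $k=k(\eta)$ (Theorem~\ref{thm:welfare}).

The negative half holds with equal shares, and for a much larger class of mechanisms (Theorem~\ref{thm:tight}). Knowing the priors, weakening incentives and participation to their Bayesian forms, and balancing the budget only on average do not improve the limiting guarantee. Thus $1-\rho(\kappa)$ is the worst-case cost of private information and voluntary participation themselves.

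The TLM also obtains $1-\kappa-\eta$ of the welfare of \emph{any} allocation that moves at most $\kappa$ of the equity, including those with partial sales. For this benchmark we determine the optimal guarantee only up to a factor of two. One consequence concerns the $50\%$ ceiling. Under dispersed ownership and arbitrary valuations, a constant fraction of the best allocation that respects the ceiling can be secured, although no positive fraction of the unrestricted first best can.

The TLM is designed to identify what is achievable, and it needs a very large $n$. It does not preserve proportionality, and it does not itself enforce a limit on turnover or on holdings. It also gives up the MBM's single price, which would confine the guarantee to $1-\kappa$ under ex-post participation (Observation~\ref{obs:single}).

\section{Related Literature}

Our problem descends from the bilateral trade model of \citet{MS} and the partnership model of \citet{CGK}, both with linear valuations. For dominant strategies, \citet{LMarx} and \citet{DKM} separate buyers from sellers by a threshold agent. The pivot mechanism of \citet{BD} obtains a fraction $1-\smax$ of the first best for linear valuations, where $\smax$ is the largest stake.

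The closest positive result is also due to \citet{BD}. For one divisible good, \emph{concave} valuations and stakes of at most $1/3$, they give a prior-free mechanism with a constant guarantee, which \citet{MUDA} report as $1/48$. They leave the optimal constants open. We drop concavity and obtain a tight bound for buyouts. For concave valuations our results give almost $1/4$ of the first best. The comparison is not uniform, since their mechanism tolerates much larger stakes and is truthful in every realization. The multi-unit double auctions of \citet{MUDA} and \citet{LMezz} extend the asymptotic efficiency of \citet{McAfee}, but they assume decreasing marginal values, and their efficiency requires traders who are small relative to the market. A buyer of control satisfies neither condition.

The holdout literature mostly studies a buyer who needs all of the sellers' units. \citet{MP} prove the basic impossibility, \citet{KW} respond by weakening property rights, and \citet{GPSY} study second-best mechanisms that respect them. \citet{Sarkar} considers a buyer who needs only some of the plots and gives conditions on the priors under which efficiency is attainable. Our bound quantifies the worst-case loss as a function of the fraction needed.

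Sharp second-best bounds have recently been found for markets without such complementarities. \citet{LQW} determine the welfare ratio, about $0.888$, for bilateral trade and matching markets. \citet{BCWWX} show that half of the gains from trade is attainable with additive values and downward-closed constraints. Both results use priors and Bayesian incentives, and neither covers a buyer who needs many sellers at once.

Several of our ingredients are borrowed. Price lotteries are a form of the ironing of \citet{Myerson}. We choose among plans with the taxes of \citet{Clarke} applied to a cost-adjusted objective, a device that \citet{BD} also use to raise revenue. We learn a price scale from a sample, as in \citet{BV}, stabilize aggregate statistics by the random rounding of \citet{GH}, and pass the balance to an excluded agent, as in \citet{GL}. The cost distribution in our impossibility result is of the equal-revenue type that \citet{AGN} use for budget-feasible procurement in large markets. The steps specific to this paper are the inequality that produces $\rho$ (Lemma~\ref{lem:key}) and the method for financing the mechanism at \emph{every} profile (Lemmas~\ref{lem:opportunity} and~\ref{lem:fund}).

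\section{The Model}

There are $n\ge3$ agents, $I=\{1,\dots,n\}$. Agent $i$ holds a publicly known stake $s_i\ge0$, and $\sum_i s_i=1$. We write $s(A)=\sum_{i\in A}s_i$ and $\smax=\max_i s_i$.\footnote{An agent with $s_i=0$ is an outside investor. A large founder who may buy but will not sell can be modeled in the same way, by treating the dispersed part of the equity as the asset.} Her private valuation is any non-decreasing, right-continuous function $v_i:[0,1]\to\mathbb{R}_+$ with $v_i(0)=0$. We set $v_i(x)=v_i(1)$ for $x>1$. Her utility is the value of her final holding plus the money she receives. We denote her value for $y$ additional shares by $g_i(y)=v_i(s_i+y)-v_i(s_i)$.

An \emph{allocation} is a vector $x\in\mathbb{R}^n_+$ with $\sum_i x_i=1$. Its welfare is $W(x)=\sum_i v_i(x_i)$, and its \emph{turnover} is $\sum_i(x_i-s_i)^+$. It is a \emph{buyout} if each $i$ has $x_i=0$ or $x_i\ge s_i$. Let $\OPT_\kappa$ be the highest welfare of a buyout with turnover at most $\kappa$, and let $\overline{\OPT}_\kappa$ be the highest welfare of any allocation with turnover at most $\kappa$. The first best is $\overline{\OPT}_1$.

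For $\kappa,\rho\in(0,1)$, taking logarithms shows that $1-\rho=(\kappa/e)^\rho$ is equivalent to
\[
\sum_{j\ge1}\frac{\rho^j}{j+1}=\sum_{j\ge1}\frac{(1-\kappa)^j}{j}.
\]
The left side increases continuously from $0$ to $\infty$, so there is a unique root $\rho(\kappa)$. With $\rho(0)=1$ and $\rho(1)=0$, the function $\rho$ is continuous and decreasing on $[0,1]$, and $\rho(\kappa)\sim2(1-\kappa)$ as $\kappa\to1$. Comparing the series term by term gives
\begin{equation}\label{eq:rho}
1-\kappa<\rho(\kappa)\le2(1-\kappa)\qquad\text{for }0<\kappa<1.
\end{equation}

The mechanism works as follows. A small random panel of agents does not trade, and its reports fix a price ceiling $H$. Usually the mechanism then runs a \emph{tender round}. A few agents buy large blocks, and every other trader receives a random price at which she may leave, stay, or buy a small amount. This round may run a small deficit. With a small probability the mechanism instead runs a \emph{fundraising round}, which never loses money and which earns enough in expectation whenever the tender round might lose some. One randomly chosen \emph{residual owner} absorbs the balance.

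The mechanism has one accuracy parameter $\varepsilon\le1/100$, with $1/\varepsilon$ an integer. We put
\[
\sigma=\varepsilon^4,\qquad \zeta=1/\lceil(\ln n)^3\rceil,\qquad \Delta=\zeta^{\ell+1},\qquad \delta=\zeta^{\ell+2},
\]
where $\ell$ is drawn uniformly from $\{1,\dots,1/\varepsilon\}$. A purchase is \emph{small} if it is at most $\delta$, and it is a \emph{block} if it is at least $\Delta$. Note that $\delta=\zeta\Delta\le\zeta^3$.

Whenever we discuss the TLM we assume that ownership is dispersed:
\begin{equation}\label{eq:dispersed}
\smax\le(\ln n)^{-k},\qquad\text{where $k$ is a sufficiently large constant depending only on $\varepsilon$.}
\end{equation}
Since $\smax\ge1/n$, this forces $n\ge(\ln3)^k$. We may therefore take $n$ to be large, and $\zeta$ to be smaller than any given positive function of $\varepsilon$. For $k\ge4/\varepsilon+8$ we also have $\smax\le\delta$. A term $o(1)$ tends to zero as $n\to\infty$ with $\varepsilon$ fixed, uniformly in the stakes and the reports.

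\subsection{Definitions}

All the quantities below are computed from the reported valuations. We first describe a \emph{small trade} at a price $p\ge0$. Agent $i$ chooses a holding in $\mathcal X_i=\{0\}\cup[s_i,s_i+\delta]$. Let $d_i(p)$ be the smallest maximizer of $v_i(x)-px$ over $\mathcal X_i$. Her net sale and her gain are
\[
z_i(p)=s_i-d_i(p)\in[-\delta,\delta],\qquad f_i(p)=v_i(d_i(p))+p\,z_i(p)-v_i(s_i)\ge0.
\]
The function $f_i$ is a maximum of affine functions of $p$. It is convex and $\delta$-Lipschitz, with right derivative $z_i$. Hence $d_i$ is non-increasing and right-continuous, and it tends to $0$ as $p\to\infty$.

Given a set $J$ of \emph{traders} and a ceiling $H\ge0$, the net supply, its cost, and the traders' total gain are
\[
S(p)=\sum_{i\in J}z_i(p),\qquad C(p)=p\,S(p),\qquad F(p)=\sum_{i\in J}f_i(p).
\]
When a function of the price is applied to a lottery over prices, we mean its expectation. For example, $C(\mu)=\E_{p\sim\mu}[p\,S(p)]$.

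The following notion describes the profiles at which money can be raised. It says that some quantity of shares can be bought at an average price at which the buyers would still have a noticeable surplus.

\begin{definition}
A \emph{supply} in $A\subseteq J$ is a finitely supported lottery over pairs $(p,E)$, where $p\in[0,H]$, $E\subseteq A$, and $v_i(s_i)\le ps_i$ for all $i\in E$. Its \emph{size} is $Q=\E[s(E)]$, and its \emph{unit cost} is $c=\E[p\,s(E)]/Q$. For $\gamma>0$, the set $A$ contains a \emph{$\gamma$-opportunity} if some supply in $A$ has $Q\ge\gamma$ and
\[
\sum_{i\in A}m_i\ge\gamma H,\qquad\text{where}\quad m_i=\max_{0\le y\le Q-\gamma}\big[g_i(y)-(c+\gamma H)y\big]\ge0.
\]
\end{definition}

\begin{definition}
The \emph{tender round} uses the price grid $P=\{0,\zeta H,2\zeta H,\dots,H\}$ and has four steps.
\begin{enumerate}
\item \emph{Forecast.} Draw $U$ uniformly from $[0,1)$. For $p\in P$, let $\hat S(p)$ be $S(p)$ rounded down to $\zeta(U+\mathbb Z)$. Let $\hat F(p)$ be $F(p)-F(0)$ rounded down to $\zeta H(U+\mathbb Z)$, with $\hat F=0$ if $H=0$. The pair $(\hat S,\hat F)$ is the \emph{forecast}. Put $\hat C(p)=p\,\hat S(p)$ and $\hat R(p)=\hat F(p)-\min_P\hat F\ge0$. A trader is \emph{pivotal} if, given $U$ and the other reports, the forecast is not the same for all of her possible reports.

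\item \emph{Plans.} An \emph{open plan} $(y,\mu)$ consists of quantities $y_i\in\{0\}\cup[\Delta,1]$ for $i\in J$ and a lottery $\mu$ on $P$, such that $q=\sum_i y_i$ satisfies
\[
q+2\zeta\le\hat S(\mu)\qquad\text{and}\qquad q+\varepsilon\le\hat S(H).
\]
Let $B=\{i:y_i>0\}$. The plan is worth $w_i=g_i(y_i)$ to $i\in B$ and $w_i=f_i(\mu)$ to $i\in J\setminus B$. Its \emph{charge} is $T=\hat C(\mu)+\hat R(\mu)+\varepsilon^2H$. There is also a \emph{null plan}, with no trade and with $w_i=T=0$.

\item \emph{Choice.} Choose a plan with the highest \emph{score} $\sum_{i\in J}w_i-T$, breaking ties by a fixed rule. The \emph{tax} $t_i\ge0$ is the maximum of $\sum_{j\ne i}w_j-T$ over all plans, minus its value at the chosen plan.

\item \emph{Execution.} If the plan is open, draw prices $(p_i)_{i\in J\setminus B}$, each with distribution $\mu$, in such a way that always
\begin{equation}\label{eq:coupling}
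\sum_{i\in J\setminus B}z_i(p_i)\ge\sum_{i\in J\setminus B}z_i(\mu)-2\delta.
\end{equation}
Every non-pivotal trader pays $t_i$. If the plan is open, she also receives $y_i$ additional shares if $i\in B$, and makes her small trade at the price $p_i$ otherwise. A pivotal trader pays no tax and takes no part in the plan. She sells her stake for $Hs_i$ if $J\setminus\{i\}$ contains a $\sigma$-opportunity and $v_i(s_i)\le Hs_i$, and she keeps it otherwise.
\end{enumerate}
\end{definition}

The maxima exist because the set of plans is compact and the valuations are upper semicontinuous. To obtain \eqref{eq:coupling}, consider the tuples $(\nu_i)_{i\in J\setminus B}$ of lotteries on $P$ with $\sum_i z_i(\nu_i)=\sum_i z_i(\mu)$. They form a polytope, cut out of a product of simplices by one linear equation. At each of its vertices at most one $\nu_i$ is non-degenerate. We write $(\mu,\dots,\mu)$ as a mixture of vertices, draw a vertex, and then draw the one remaining price.

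The term $\hat R$ offsets the rents that the price lottery leaves to the small traders. Without it the score would count those rents as a benefit, and the block buyers' taxes would not cover the cost of the tender.

\begin{definition}
The \emph{fundraising round} uses $N=\sigma^{-3}$ and the grid
\[
\Gamma=\big\{(1+1/N)^j/(Nn):j=0,1,2,\dots\big\}\cap[0,4].
\]
It draws a price list $\varphi:\{1,\dots,N\}\to\{0,H/N,\dots,H\}$ uniformly at random. Each trader then independently receives one offer. With probability $1/N$ it is an offer to buy $y$ additional shares for $bH$, with $(y,b)$ uniform on $\Gamma^2$. Otherwise it is an offer to sell her whole stake at the unit price $\varphi(u)$, with $u$ uniform on $\{1,\dots,N\}$. An offer is \emph{accepted} if it does not lower the trader's reported utility. Among the sets of accepted offers in which purchases do not exceed sales, the round executes one with the highest net revenue, breaking ties by a fixed rule.
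\end{definition}

\begin{definition}
The \emph{Tender Lottery Mechanism} (TLM) draws $\ell$ and a uniformly random residual owner $r$, whose report is ignored. Every other agent joins the \emph{panel} independently with probability $\varepsilon^2$, and the remaining agents form the set $J$. Panel members neither trade nor pay. The ceiling is
\[
H=\min\Big\{p\ge0:\sum_{i\in\text{panel}}d_i(p)\le\varepsilon^3\Big\}.
\]
The mechanism runs the fundraising round with probability $\varepsilon$ and the tender round otherwise. The residual owner keeps her stake, and receives all the shares sold but not bought, together with the net revenue of the round.
\end{definition}

Finally, we state the three requirements, in the form used by \citet{DKM}. Expectations are over the mechanism's own randomness only.

\begin{definition}
A mechanism is \emph{strategyproof} if truthful reporting maximizes each agent's expected utility, whatever the others report. It is \emph{individually rational} if, at every profile of truthful reports, each agent's expected utility is at least $v_i(s_i)$. It is \emph{budget balanced} if, for all reports and in every realization, the final holdings form an allocation and the transfers sum to zero.
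\end{definition}

\section{Analysis and Results}

We first show that the TLM meets the three requirements, and then turn to its welfare. Unless stated otherwise, we fix the reports, $\ell$, $r$ and the panel, and hence also $J$ and $H$. Let $F_0=\min_P F$. We start with some elementary facts about the tender round.

\begin{observation}\label{obs:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The probability that some trader is pivotal is at most $16\zeta$.
\item Every lottery $\nu$ on $P$ satisfies
\[
0\le S(\nu)-\hat S(\nu)\le\zeta,\qquad 0\le C(\nu)-\hat C(\nu)\le\zeta H,\qquad |F(\nu)-\hat R(\nu)-F_0|\le\zeta H.
\]
\item Every open plan has $|B|\delta\le\zeta$. The expected net payment for its small trades, $\sum_{i\in J\setminus B}\E_\mu[p\,z_i(p)]$, is at most $\hat C(\mu)+2\zeta H$.
\item If $\hat S(H)\ge\varepsilon$, then there is an open plan $(0,\mu_0)$ with $\hat C(\mu_0)\le3\zeta H$.
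\end{enumerate}
\end{observation}

\begin{proof}
(a) One report moves $S(p)$ by at most $2\delta$, and $F(p)-F(0)$ by at most $2\delta H$. Nobody is pivotal unless one of these numbers lies within that distance of its rounding lattice. The probability of this is at most $2(1/\zeta+1)\cdot4\delta/\zeta\le16\zeta$.

(b) This follows directly from the rounding.

(c) We have $q\le\hat S(\mu)\le1$, so $|B|\le1/\Delta=\zeta/\delta$. The payment is therefore at most $C(\mu)+\zeta H$, and (b) applies.

(d) If $\hat S(0)\ge2\zeta$, use the price $0$. Otherwise there are adjacent grid prices $p<p'$ with $\hat S(p)<2\zeta\le\hat S(p')$. Mix them so that $\hat S(\mu_0)=2\zeta$. Then $\hat C(\mu_0)=2\zeta p+\zeta H\,\mu_0(p')\hat S(p')\le3\zeta H$.
\end{proof}

Incentives rest on a simple division. A trader who cannot move the forecast faces Clarke taxes, and a trader who can move it faces at most a fixed offer.

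\begin{lemma}\label{lem:sp}
The TLM is strategyproof. A truthful agent who is not the residual owner has expected utility at least $v_i(s_i)$.
\end{lemma}

\begin{proof}
The outcome of a panel member or of the residual owner does not depend on her report. A trader does not affect $H$.

In the fundraising round, a trader's report matters only through whether her single offer is accepted, and she receives either that offer or nothing. Accepting exactly when the offer does not harm her is optimal, and it never leaves her worse off.

In the tender round, fix $U$. Whether trader $i$ is pivotal does not depend on her report. If she is pivotal, the availability of the offer at the price $H$ does not depend on it either, and she takes the offer exactly when it does not harm her.

If she is not pivotal, the plans and their charges do not depend on her report. Under any report her price has distribution $\mu$ and her small trade ends in $\mathcal X_i$. So her expected gain from the chosen plan is at most its true worth $w_i$, with equality if she is truthful. After the tax, her gain is at most
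\[
\Big(w_i+\sum_{j\ne i}w_j-T\Big)\text{ at the chosen plan}\;-\;\max_{\text{plans}}\Big(\sum_{j\ne i}w_j-T\Big).
\]
The second term does not depend on her report, and truthful reporting maximizes the first. The difference is then non-negative, because $w_i\ge0$ for every plan.
\end{proof}

The next lemma links the two rounds. It shows that the fixed part $\varepsilon^2H$ of the charge keeps the tender closed unless there is an opportunity.

\begin{lemma}\label{lem:opportunity}
If the chosen plan is open, then $J$ contains a $\sigma$-opportunity, and so does $J\setminus\{i\}$ for all but at most one trader $i$.
\end{lemma}

\begin{proof}
Let $(y,\mu)$ be the chosen plan and let $\gamma=2\sigma$. We first show that $J$ contains a $\gamma$-opportunity, which is in particular a $\sigma$-opportunity.

Let $E(p)=\{i\in J:d_i(p)=0\}$ be the traders who leave at the price $p$. Let $X(p)=s(E(p))$, and let $Y(p)=X(p)-S(p)$ be the total of the small purchases at $p$. The function $X$ is non-decreasing, and $X(H)\ge S(H)\ge q+\varepsilon$. If $H=0$, the supply $(0,E(0))$ is a $\gamma$-opportunity. So let $H>0$, and suppose that $J$ contains no $\gamma$-opportunity.

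\emph{Step 1: $F_0\le6\gamma H$.} Let $p^*\ge0$ be the lowest price at which the traders with $v_i(s_i)\le p^*s_i$ hold at least $2\gamma$. Then $p^*\le H$, since $X(H)\ge\varepsilon$. These traders form a supply with unit cost $p^*$ and with $Q-\gamma\ge\delta$. Hence
\[
\sum_{i\in J}\max_{0\le y'\le\delta}\big[g_i(y')-(p^*+\gamma H)y'\big]<\gamma H.
\]
Let $p$ be the lowest grid price that is at least $\min\{p^*+\gamma H,H\}$. If $p\ge p^*+\gamma H$, the small buyers at $p$ gain at most $\gamma H$ in total. Otherwise $p=H\ge p^*$, and since $Y(H)\le X(H)\le1$ they gain at most $2\gamma H$.

Among those who leave at $p$, the traders with $v_i(s_i)<p^*s_i$ hold less than $2\gamma$ and gain at most $2\gamma H$. The others gain at most $p-p^*\le(\gamma+\zeta)H$ in total. Thus $F_0\le F(p)\le6\gamma H$.

\emph{Step 2: $\sum_{i\in B}g_i(y_i)-C(\mu)\le(\lambda+3\gamma)H$, where $\lambda=2\gamma/\varepsilon$.} Consider the supply $(p,E(p))$ in which $p=H$ with probability $\lambda$ and $p\sim\mu$ otherwise. Since $X(H)\ge X(\mu)\ge q+Y(\mu)$ and $X(H)\ge q+\varepsilon$, its size and unit cost satisfy
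\[
Q\ge q+Y(\mu),\qquad Q\ge q+2\gamma,\qquad cQ\le C(\mu)+\E_\mu[p\,Y(p)]+\lambda H.
\]
Every block and every small purchase is therefore at most $Q-\gamma$. A small buyer values her purchase at no less than she pays for it. Evaluating the $m_i$ first at the blocks, and then at the small purchases for each $p$, gives
\begin{align*}
\gamma H>\sum_i m_i&\ge\sum_{i\in B}g_i(y_i)-(c+\gamma H)q,\\
\gamma H>\sum_i m_i&\ge\E_\mu[p\,Y(p)]-(c+\gamma H)Y(\mu).
\end{align*}
We add these and use $q+Y(\mu)\le Q\le1$ and the bound on $cQ$. This proves Step 2.

\emph{Step 3.} By Observation~\ref{obs:basic}(b), the score of the chosen plan is at most
\[
\sum_{i\in B}g_i(y_i)-C(\mu)+F_0+2\zeta H-\varepsilon^2H\le(4\varepsilon^3+18\varepsilon^4+2\zeta-\varepsilon^2)H<0.
\]
The null plan has score $0$, which is a contradiction.

It remains to remove a trader. Take a $2\sigma$-opportunity with data $Q$, $c$ and $(m_j)$, and delete $i$ from its supply. The new size and unit cost satisfy $Q'\ge Q-\delta\ge\sigma$ and $c'\le c+H\delta/\sigma\le c+\sigma H$. So $Q'-\sigma\ge Q-2\sigma$ and $c'+\sigma H\le c+2\sigma H$, and with the parameter $\sigma$ no $m_j$ decreases. We obtain a $\sigma$-opportunity in $J\setminus\{i\}$ unless $m_i>\frac12\sum_j m_j$. This holds for at most one trader.
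\end{proof}

\begin{lemma}\label{lem:bb}
The TLM is budget balanced, and its outcome is always a buyout.
\end{lemma}

\begin{proof}
The transfers sum to zero by construction, and every trader either leaves or keeps at least her stake. We must check that purchases never exceed sales. This is clear in the fundraising round and under the null plan.

Consider an open plan. By \eqref{eq:coupling} and Observation~\ref{obs:basic}(b,c), planned sales exceed planned purchases by at least
\[
S(\mu)-\zeta-2\delta-q\ge\zeta-2\delta\ge\delta.
\]
A pivotal trader never buys, so her net sale can fall short of the plan only if the plan has her leave. In that case $v_i(s_i)\le p_is_i\le Hs_i$, and she does leave if she receives the offer at the price $H$. By Lemma~\ref{lem:opportunity}, at most one pivotal trader does not receive it. The shortfall is at most $\smax\le\delta$.
\end{proof}

We now show that the fundraising round turns an opportunity into revenue. Its offers are blind guesses, but a guess is good enough with probability of order $(\ln n)^{-2}$.

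\begin{lemma}\label{lem:fund}
The revenue of the fundraising round is never negative. If $J$ contains a $\sigma$-opportunity, its expectation is at least $\beta H/(\ln n)^2$, where $\beta>0$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
The round may execute the empty set, which proves the first claim. For the second, let $H>0$, and fix an opportunity with size $Q$ and unit cost $c\le H$.

\emph{Sellers.} Let $\varphi^*(u)$ be the $u/N$-quantile of the supply's price, rounded up to a multiple of $H/N$. We condition on $\varphi=\varphi^*$, an event of probability $(N+1)^{-N}$.

By the quantile coupling, we can pair each trader's price $\varphi^*(u_i)$ with a draw $(p_i,E_i)$ from the supply, independently across traders, so that $\varphi^*(u_i)\ge p_i$ and $\E[\varphi^*(u_i)-p_i]\le2H/N$. Call $i$ \emph{enlisted} if she receives an offer to sell and $i\in E_i$. Enlisted traders accept their offers.

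Their total stake has mean at least $Q-1/N$ and variance at most $\smax$. The total price of their stakes has mean at most $cQ+2H/N$ and variance at most $\smax H^2$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:sellers}
\text{the enlisted stakes total at least }Q-2/N\text{ and cost at most }cQ+3H/N.
\end{equation}
This remains true conditional on any one trader receiving a given offer to buy. Under \eqref{eq:sellers}, the average unit price is at most $c'=c+10H/(N\sigma)=c+10\sigma^2H$. Taking the cheapest stakes first, we can cover any quantity $Y\le Q-2/N$ for at most $c'Y+\smax H$.

\emph{Buyers.} Let $y_i$ attain $m_i$, so that $g_i(y_i)-cy_i=m_i+\sigma Hy_i\ge0$. If $\sum_i y_i\le1$, let $A=J$. Otherwise let $A$ be a minimal set with $\sum_{A}y_i>1$. In both cases $\sum_A y_i\le2$ and $\sum_A[g_i(y_i)-cy_i]\ge\sigma H$. We can thus choose $b_i$ with $cy_i\le b_iH\le g_i(y_i)$ and $\sum_A(b_iH-cy_i)=\sigma H$. Then $\sum_A b_i\le3$.

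Round $y_i$ up to $y_i'\in\Gamma$, and round $b_i$ down to $b_i'\in\Gamma\cup\{0\}$. The total changes are at most $3/N$ and $4/N$, respectively. The margins $h_i=b_i'H-c'y_i'$ therefore satisfy
\[
\sum_{i\in A}h_i\ge\sigma H-7H/N-30\sigma^2H\ge\sigma H/2.
\]
Discard the members of $A$ with $h_i\le0$, and call a remaining member \emph{hit} if she receives the offer $(y_i',b_i')$. This has probability $\theta=1/(N|\Gamma|^2)$, which is of order $(\ln n)^{-2}$ for fixed $\varepsilon$. A trader who is hit accepts.

\emph{Revenue.} Let $\mathcal G$ be the event that \eqref{eq:sellers} holds and the hit traders ask for at most $Q-2/N$ in total. Suppose $i$ is hit. She asks for $y_i'\le Q-\sigma+2/N$, and the other hit traders ask for at most $3\theta=o(1)$ in expectation. By Markov's inequality, $\Pr[\mathcal G\mid i\text{ is hit}]\ge1/2$.

On $\mathcal G$ the revenue is at least $\sum_{i\text{ hit}}h_i-\smax H$, and elsewhere it is non-negative. Given $\varphi=\varphi^*$, its expectation is thus at least $\theta\sigma H/4-\smax H$. The claim follows because $\smax\le\zeta^3=o(\theta)$.
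\end{proof}

\begin{lemma}\label{lem:ir}
The expected net revenue of the TLM is non-negative. Hence the residual owner's expected utility is at least $v_r(s_r)$.
\end{lemma}

\begin{proof}
Suppose $J$ contains no $\sigma$-opportunity, so that none of its subsets does. By Lemma~\ref{lem:opportunity} the tender round always chooses the null plan, and no pivotal trader receives an offer. Neither round loses money.

Now suppose that $J$ contains a $\sigma$-opportunity. The tender round pays only traders who leave, and at most $H$ per unit, so it never loses more than $H$. We claim that it loses at most $8\zeta H$ in expectation when nobody is pivotal. This is clear for the null plan, so let the chosen plan $(y,\mu)$ be open. Take $\mu_0$ from Observation~\ref{obs:basic}(d), and define the affine function
\[
\Psi(\nu)=\sum_{j\in J\setminus B}f_j(\nu)-\hat C(\nu)-\hat R(\nu).
\]
For $i\in B$, cancel her block and replace $\mu$ by $(1-y_i/q)\mu+(y_i/q)\mu_0$. The result is an open plan, so $t_i\ge(y_i/q)(\Psi(\mu_0)-\Psi(\mu))$. If $B$ is empty, then $\Psi(\mu_0)\le\Psi(\mu)$ because the chosen plan has the highest score. In both cases
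\[
\sum_{i\in J}t_i\ge\Psi(\mu_0)-\Psi(\mu)\ge\hat C(\mu)-\hat C(\mu_0)-2\zeta H-|B|\delta H\ge\hat C(\mu)-6\zeta H,
\]
where we used Observation~\ref{obs:basic} and the Lipschitz bound on the $f_j$. The small trades cost at most $\hat C(\mu)+2\zeta H$ in expectation, which proves the claim.

By Observation~\ref{obs:basic}(a), the expected loss of the tender round is at most $24\zeta H\le24H/(\ln n)^3$. For large $n$ this is covered by the amount $\varepsilon\beta H/(\ln n)^2$ from Lemma~\ref{lem:fund}. Finally, the residual owner never loses shares, and her valuation is non-decreasing.
\end{proof}

Lemmas~\ref{lem:sp}, \ref{lem:bb} and~\ref{lem:ir} together give our first theorem.

\begin{theorem}\label{thm:properties}
Under the dispersion condition \eqref{eq:dispersed}, the TLM is strategyproof, individually rational and budget balanced, and it always outputs a buyout.
\end{theorem}

\subsection{Welfare Considerations}

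From now on the reports are truthful. The analysis is organized around the convex function
\[
\Phi(p)=\sum_{i\in J}\big(v_i(s_i)+f_i(p)\big)=\sum_{i\in J}\max_{x\in\mathcal X_i}\big[v_i(x)+p(s_i-x)\big],
\]
which is the traders' total utility from small trades at the price $p$. Its right derivative is $S$. We write $\Phi_0=\min_{[0,H]}\Phi$. Since everybody may leave,
\begin{equation}\label{eq:leave}
\Phi(p)\ge p\,s(J)\ge p\,S(H).
\end{equation}
We first check that the panel finds a suitable ceiling. It should be high enough to attract almost all of the shares, and low enough that errors of order $\varepsilon^2H$ are harmless.

\begin{lemma}\label{lem:scale}
With probability $1-o(1)$ over the panel,
\[
s(J)\ge1-2\varepsilon^2,\qquad S(H)\ge1-3\varepsilon,\qquad\Phi_0\ge\varepsilon H/4.
\]
\end{lemma}

\begin{proof}
Fix $\ell$ and $r$. Suppose that the agents other than $r$ carry fixed numbers in $[0,2\delta]$ with total $M$. The panel's part of the total has mean $\varepsilon^2M$ and variance at most $2\delta\varepsilon^2M$. Each probabilistic statement below follows from this by Chebyshev's inequality, and holds with probability $1-o(1)$. Applied to the stakes, it gives the first claim.

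Let $D(p)=\sum_{i\ne r}d_i(p)$, and let $p_1$ and $p_2$ be the lowest prices with $D(p_1)\le2\varepsilon$ and $D(p_2)\le\varepsilon/2$. The panel's demand at $p_2$ is at most $\varepsilon^3$, so $H\le p_2$. If $p_1>0$, the left limits $d_i(p_1-)$ total at least $2\varepsilon$, and the panel's part exceeds $\varepsilon^3$. So $H\ge p_1$ in any case, and $S(H)\ge s(J)-D(H)\ge1-3\varepsilon$.

If $p_2=0$, then $H=0$ and the last claim is trivial. Otherwise the left limits $d_i(p_2-)$ total at least $\varepsilon/2$, and the panel's part is at most half of the total. So $\sum_{i\in J}d_i(t)\ge\varepsilon/4$ for all $t<H$. The function $\Phi(t)-t\,s(J)$ is non-negative and has right derivative $-\sum_{i\in J}d_i(t)$. Hence for $p\in[0,H]$,
\[
\Phi(p)\ge p\,s(J)+(H-p)\varepsilon/4\ge\varepsilon H/4.\qedhere
\]
\end{proof}

For $q\le S(H)$, the least cost of raising $q$ shares by a price lottery is
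\[
C^*(q)=\inf\{C(\nu):\nu\text{ is a finitely supported lottery on }[0,H]\text{ with }S(\nu)\ge q\}.
\]
The next lemma is the source of the constant $\rho$. Think of $K$ as the value that the small holders could retain after giving up $q$ shares. If the blocks are worth slightly less than $C^*(q)$, they are not assembled. Welfare is then about $\Phi_0$, while it could have been about $C^*(q)+K$. The lemma bounds the ratio of the two.

\begin{lemma}\label{lem:key}
Let $0<\kappa<1$ and $0<q\le\kappa S(H)$. If $\Phi(p)\ge K+pq$ for all $p\in[0,H]$, then
\[
\Phi_0\ge\rho(\kappa)\big(C^*(q)+K\big).
\]
\end{lemma}

\begin{proof}
The function $C^*$ is finite, convex and non-decreasing on $(-\infty,S(H)]$. Since $q<S(H)$, it has a subgradient $\tau\ge0$ at $q$. For $p\in[0,H]$ we get $pS(p)\ge C^*(S(p))\ge C^*(q)+\tau(S(p)-q)$. With $\pi=\tau q-C^*(q)$, this reads
\begin{equation}\label{eq:profit}
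(\tau-p)S(p)\le\pi.
\end{equation}
For this proof, redefine $S(p)=S(H)$ and $\Phi(p)=\Phi(H)+(p-H)S(H)$ for $p>H$. Since $S(H)\ge q>0$, the inequalities \eqref{eq:profit}, $\Phi(p)\ge pS(H)$ and $\Phi(p)\ge K+pq$ then hold for all $p\ge0$.

Let $\Phi(p_0)=\Phi_0$, and put $p_t=(1-t)p_0+t\tau\ge t\tau$ for $0\le t<1$. By \eqref{eq:profit},
\[
\Phi(p_t)-\Phi_0=\int_0^t(\tau-p_0)S(p_u)\,du=\int_0^t\frac{(\tau-p_u)S(p_u)}{1-u}\,du\le-\pi\ln(1-t).
\]
Write $\rho=\rho(\kappa)$ and $a=1-\rho$, and recall from \eqref{eq:rho} that $a<\kappa$. We use $\Phi(p_t)\ge t\tau q/\kappa$ at $t=1-a$, and $\Phi(p_t)\ge K+t\tau q$ at $t=1-a/\kappa$. This gives
\[
\Phi_0\ge\frac{1-a}{\kappa}\,\tau q+\pi\ln a,\qquad\qquad\Phi_0\ge K+\Big(1-\frac a\kappa\Big)\tau q+\pi\ln\frac a\kappa.
\]
Average these with weights $a$ and $\rho$. The coefficient of $\tau q$ is $a\rho/\kappa+\rho(1-a/\kappa)=\rho$. The coefficient of $\pi$ is $\ln a-\rho\ln\kappa$, which equals $-\rho$ because $a=(\kappa/e)^\rho$. Hence $\Phi_0\ge\rho(K+\tau q-\pi)=\rho(K+C^*(q))$.
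\end{proof}

Call a draw of the mechanism \emph{good} if the tender round is run, the conclusions of Lemma~\ref{lem:scale} hold, and nobody is pivotal. A draw includes everything except the prices $p_i$. It is good with probability at least $1-2\varepsilon$.

\begin{lemma}\label{lem:good}
Let $x^*$ be an allocation with turnover at most $\kappa\le1-5\varepsilon$, and put $\kappa'=\kappa+4\varepsilon$. Fix a good draw, and let $\mathcal W$ be the expected welfare given this draw. Let $V$ be the sum of $v_i(x_i^*)$ over the traders $i\in J$ with $x_i^*-s_i\notin(\delta,\Delta)$. Then $(1+25\varepsilon)\mathcal W\ge(1-\kappa')V$. If $x^*$ is a buyout, then $(1+25\varepsilon)\mathcal W\ge\rho(\kappa')V$.
\end{lemma}

\begin{proof}
\emph{Step 1: welfare and scores.} Under an open plan, the traders' expected welfare is $\sum_J v_i(s_i)+\sum_J w_i$ minus the expected payment for the small trades. By Observation~\ref{obs:basic}(c), that payment is at most the charge $T$. So $\mathcal W$ is at least $\sum_J v_i(s_i)$ plus the highest score, and this also holds when the null plan is chosen.

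For any open plan $(y,\mu)$, let $G=\sum_{i\in B}[g_i(y_i)-f_i(0)]$. By Observation~\ref{obs:basic}(b,c), its score is at least $G+F_0-\hat C(\mu)-(\varepsilon^2+2\zeta)H$. Therefore
\begin{equation}\label{eq:score}
\mathcal W\ge\Phi_0+G-\hat C(\mu)-(\varepsilon^2+2\zeta)H.
\end{equation}
The plan $(0,\mu_0)$ gives $\mathcal W\ge\Phi_0-2\varepsilon^2H\ge(1-8\varepsilon)\Phi_0$. In particular,
\begin{equation}\label{eq:error}
\varepsilon^2H\le4\varepsilon\Phi_0\le5\varepsilon\mathcal W.
\end{equation}

\emph{Step 2: a plan that assembles the blocks of $x^*$.} From now on let $B=\{i\in J:x_i^*-s_i\ge\Delta\}$, with $y_i=x_i^*-s_i$ on $B$ and $y_i=0$ elsewhere. Define $q$ and $G$ accordingly, and put $q'=q+3\zeta$. Note that
\begin{equation}\label{eq:kappa}
q'\le\kappa+3\zeta\le\kappa'(1-3\varepsilon)\le\kappa'S(H).
\end{equation}
Take any finitely supported lottery $\nu$ on $[0,H]$ with $S(\nu)\ge q'$. Replace each price $p$ in it by a mixture of the two neighboring grid prices with expected supply $S(p)$, which is possible because $S$ is non-decreasing. The mixture costs at most $pS(p)+\zeta H(1+S(p)^-)$, where $S^-$ is the negative part of $S$. Since $\E_\nu[S^-]\le\E_\nu[S^+]\le1$, the resulting lottery $\mu$ has $S(\mu)\ge q'$ and $C(\mu)\le C(\nu)+2\zeta H$.

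The pair $(y,\mu)$ is an open plan, because $\hat S(\mu)\ge q+2\zeta$ and $\hat S(H)\ge1-4\varepsilon\ge q+\varepsilon$. We apply \eqref{eq:score}, take the infimum over $\nu$, and combine the result with the bound from $(0,\mu_0)$:
\begin{equation}\label{eq:main}
\mathcal W\ge\Phi_0+\big(G-C^*(q')\big)^+-2\varepsilon^2H.
\end{equation}

\emph{Step 3: bounding $\Phi_0$.} Put $K=V-G-3\varepsilon^2H$. For $i\in J\setminus B$, let $x_i=s_i$ if $x_i^*-s_i\in(\delta,\Delta)$, and let $x_i=x_i^*$ otherwise. For $i\in B$ we will use $f_i(p)\ge f_i(0)-\delta H$.

Suppose first that $x^*$ is a buyout. Then $x_i\in\mathcal X_i$, and $\sum_{J\setminus B}(s_i-x_i)\ge q+s(J)-1\ge q-2\varepsilon^2$. So for $p\in[0,H]$,
\[
\Phi(p)\ge V-G-\zeta H+p(q-2\varepsilon^2)\ge K+pq'.
\]
By \eqref{eq:kappa} and Lemma~\ref{lem:key}, $\Phi_0\ge\rho(\kappa')(C^*(q')+K)$.

For a general $x^*$, use instead the holdings $\max\{x_i,s_i\}\in\mathcal X_i$. They involve small purchases with some total $Y\le\kappa-q$, so $\Phi(p)\ge K-pY$ on $[0,H]$. At a minimizer of $\Phi$, \eqref{eq:leave} then gives $K\le\Phi_0(1+Y/S(H))$.

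To bound the cost, let $\bar p$ be the lowest price with $S(\bar p)\ge q'$. Using $\bar p$, mixed with prices just below it if $\bar p>0$, shows that $C^*(q')\le\bar pq'$. We have $S<q'$ below $\bar p$ and $S>0$ from $\bar p$ on, so $\Phi_0\ge\Phi(\bar p)-\bar pq'\ge\bar p\,(S(H)-q')$. Put $\alpha=q'/S(H)$ and $\alpha'=Y/S(H)$, so that $\alpha+\alpha'\le\kappa'$ by \eqref{eq:kappa}. Then
\[
C^*(q')+K\le\Phi_0\Big(\frac{1}{1-\alpha}+\alpha'\Big)\le\frac{\Phi_0}{1-\alpha-\alpha'}\le\frac{\Phi_0}{1-\kappa'}.
\]

\emph{Step 4.} We have shown that $\Phi_0\ge\omega(C^*(q')+K)$, with $\omega=\rho(\kappa')$ for buyouts and $\omega=1-\kappa'$ in general. Since $\omega\in[0,1]$, inequalities \eqref{eq:main} and \eqref{eq:error} give
\[
\mathcal W\ge\omega(K+G)-2\varepsilon^2H\ge\omega V-5\varepsilon^2H\ge\omega V-25\varepsilon\mathcal W.\qedhere
\]
\end{proof}

Averaging over the draws yields the main theorem. We write $SW$ for a mechanism's expected welfare under truthful reporting.

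\begin{theorem}\label{thm:welfare}
For every $\eta>0$ there are $\varepsilon$ and $k$ with the following property. If $\smax\le(\ln n)^{-k}$, then the TLM is strategyproof, individually rational and budget balanced, and for every profile of valuations and every $\kappa\in[0,1]$,
\[
SW\ge\big(\rho(\kappa)-\eta\big)\OPT_\kappa\qquad\text{and}\qquad SW\ge(1-\kappa-\eta)\,\overline{\OPT}_\kappa.
\]
\end{theorem}

\begin{proof}
The three properties are Theorem~\ref{thm:properties}. Take $\varepsilon\le\eta/10$. If $\kappa>1-5\varepsilon$, both bounds are trivial by \eqref{eq:rho}.

Otherwise, let $x^*$ attain $\OPT_\kappa$. An agent is outside $J$ with probability at most $2\varepsilon^2$. The intervals $(\delta,\Delta)$ for the different values of $\ell$ are disjoint, so $x_i^*-s_i$ lies in the one drawn with probability at most $\varepsilon$. Hence $\E[V]\ge(1-2\varepsilon)W(x^*)$. Since $V\le W(x^*)$, the good draws contribute at least $(1-4\varepsilon)W(x^*)$ to this expectation. Welfare is non-negative, so Lemma~\ref{lem:good} gives
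\[
SW\ge\frac{1-4\varepsilon}{1+25\varepsilon}\,\rho(\kappa+4\varepsilon)\,\OPT_\kappa.
\]
As $\rho$ is uniformly continuous, the first bound holds for all $\kappa$ once $\varepsilon$ is small enough. The second follows in the same way, with $1-\kappa-4\varepsilon$ in place of $\rho(\kappa+4\varepsilon)$.
\end{proof}

The first bound cannot be improved, even by a designer who knows the distribution of the valuations. Given independent priors, call a mechanism \emph{Bayesian feasible} if truthful reporting is a Bayesian equilibrium, every type of every agent expects utility at least $v_i(s_i)$, the holdings sum to at most one, and the expected total transfer to the agents is at most zero. A strategyproof, individually rational and budget balanced mechanism is Bayesian feasible for all priors.

\begin{theorem}\label{thm:tight}
Fix $\kappa\in(0,1)$ and $\eta>0$. For all large $n$, with equal shares, there are independent priors under which $\E[\OPT_\kappa]>0$ and every Bayesian feasible mechanism has
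\[
\E[SW]\le\big(\rho(\kappa)+\eta\big)\,\E[\OPT_\kappa].
\]
In particular, no strategyproof, individually rational and budget balanced mechanism guarantees a fraction of $\OPT_\kappa$ greater than $\rho(\kappa)+\eta$ at every profile.
\end{theorem}

The proof is in Appendix~\ref{app:equal}. Letting $\kappa\to1$ shows that no positive fraction of the first best can be guaranteed for arbitrary valuations, uniformly in $n$. A constant guarantee returns if we restrict either the valuations or the size of the holdings in the benchmark.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:welfare}:
\begin{enumerate}[label=(\alph*)]
\item If the valuations are subadditive, and in particular if they are concave, the TLM obtains at least $1/4-\eta$ of the first best.
\item For arbitrary valuations, it obtains at least $1/6-\eta$ of the welfare of every allocation in which no agent holds more than half of the firm.
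\end{enumerate}
\end{corollary}

\begin{proof}
In both parts we apply the second bound of Theorem~\ref{thm:welfare} with $\kappa=1/2$.

(a) Let $x^*$ be a first-best allocation. The allocation $(s+x^*)/2$ has turnover at most $1/2$, and it is worth at least $v_i(x_i^*/2)\ge v_i(x_i^*)/2$ to agent $i$.

(b) Let $x^*$ respect the ceiling. Start from singleton groups of agents, and merge two groups whenever they hold at most $1/2$ together in $x^*$. At most three groups remain, so one of them has value at least $W(x^*)/3$. Giving each of its members at least $x_i^*$ requires a turnover of at most $1/2$.
\end{proof}

Finally, we explain why the TLM offers different prices to different owners. In the MBM all trades take place at one price, and no truthful agent is worse off in any realization. By \eqref{eq:rho} and the following observation, also proved in Appendix~\ref{app:equal}, these two features rule out the optimal guarantee.

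\begin{observation}\label{obs:single}
Suppose that in every realization a mechanism executes all trades at one unit price, makes no other transfers, and leaves no truthful agent worse off. Then, for fixed $\kappa\in(0,1)$ and equal shares, it guarantees at most a fraction $1-\kappa+O(1/n)$ of $\OPT_\kappa$.
\end{observation}

\section{Discussion}

We have found the limiting worst-case welfare of voluntary, self-financing buyouts of dispersed owners, for arbitrary non-decreasing valuations. It is a function of one number, the fraction of the equity that has to change hands. The curve $\rho$ connects the efficiency of large competitive markets at $\kappa=0$ with the complete holdout of \citet{MP} at $\kappa=1$.

This gives a second role to a parameter that is central in \citet{DKM}. They keep a given number of owners for normative reasons, and with linear valuations each retained owner costs welfare. Once control has value, the fraction of retained owners also determines how closely the target can be approached. With many equal owners, a buyout that retains a small fraction $\alpha$ of them can be approximated to a factor of about $2\alpha$, and in the worst case no better.

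The comparison with a single price is also informative. Corporate rules often require that all sellers be paid the same. Under such a rule, with ex-post participation, at most $1-\kappa$ can be guaranteed in the limit. Price lotteries raise the guarantee from at most $0.5$ to about $0.688$ for a buyout of half of the firm, and they roughly double it for buyouts of almost all of it.

Several questions remain. For benchmarks with partial sales, the optimal guarantee lies between $1-\kappa$ and $\rho(\kappa)$, and we do not know its value. Our fundraising round makes each seller one yes-or-no offer, and it is not clear how to finance a tender in which sellers choose their own quantities. We have also made no attempt to optimize the speed of convergence or the computation, and we do not address collusion. A mechanism with a comparable guarantee for a few dozen owners, and with something like the simplicity of the MBM, would be of practical value.

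\begin{thebibliography}{99}

\bibitem[Anari et~al.(2014)]{AGN}
N.~Anari, G.~Goel, and A.~Nikzad.
Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets.
In \emph{Proceedings of FOCS}, 2014.

\bibitem[Baliga and Vohra(2003)]{BV}
S.~Baliga and R.~Vohra.
Market research and market design.
\emph{Advances in Theoretical Economics}, 3(1), 2003.

\bibitem[Bergemann et~al.(2026)]{BCWWX}
D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, and R.~Xu.
Second-best trade is half efficient in multidimensional markets.
arXiv:2611.14489, 2026.

\bibitem[Blumrosen and Dobzinski(2014)]{BD}
L.~Blumrosen and S.~Dobzinski.
Reallocation mechanisms.
In \emph{Proceedings of EC}, 2014. arXiv:1404.6786.

\bibitem[Clarke(1971)]{Clarke}
E.~H. Clarke.
Multipart pricing of public goods.
\emph{Public Choice}, 11:17--33, 1971.

\bibitem[Cramton et~al.(1987)]{CGK}
P.~Cramton, R.~Gibbons, and P.~Klemperer.
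Dissolving a partnership efficiently.
\emph{Econometrica}, 55(3):615--632, 1987.

\bibitem[Danino et~al.(2023)]{DKM}
G.~Danino, M.~Koren, and O.~Madmon.
The Multi-BMBY mechanism: Proportionality-preserving and strategyproof ownership restructuring in private companies.
arXiv:2311.06780, 2023.

\bibitem[Goldberg and Hartline(2003)]{GH}
A.~V. Goldberg and J.~D. Hartline.
Competitiveness via consensus.
In \emph{Proceedings of SODA}, 2003.

\bibitem[Green and Laffont(1979)]{GL}
J.~R. Green and J.-J. Laffont.
\emph{Incentives in Public Decision-Making}.
North-Holland, 1979.

\bibitem[Grossman et~al.(2018)]{GPSY}
Z.~Grossman, J.~Pincus, P.~Shapiro, and D.~Yengin.
Second-best mechanisms for land assembly and hold-out problems.
Working Paper 2018-14, School of Economics, University of Adelaide, 2018.

\bibitem[Kominers and Weyl(2011)]{KW}
S.~D. Kominers and E.~G. Weyl.
Concordance among holdouts.
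In \emph{Proceedings of EC}, 2011.

\bibitem[Liu et~al.(2026)]{LQW}
Z.~Liu, Y.~Qin, and Z.~Wang.
Sharp second-best welfare in bilateral and matching markets.
arXiv:2609.37366, 2026.

\bibitem[Loertscher and Marx(2020)]{LMarx}
S.~Loertscher and L.~M. Marx.
A dominant-strategy asset market mechanism.
\emph{Games and Economic Behavior}, 120:1--15, 2020.

\bibitem[Loertscher and Mezzetti(2021)]{LMezz}
S.~Loertscher and C.~Mezzetti.
A dominant strategy double clock auction with estimation-based t\^atonnement.
\emph{Theoretical Economics}, 16:943--978, 2021.

\bibitem[Mailath and Postlewaite(1990)]{MP}
G.~J. Mailath and A.~Postlewaite.
Asymmetric information bargaining problems with many agents.
\emph{Review of Economic Studies}, 57(3):351--367, 1990.

\bibitem[McAfee(1992)]{McAfee}
R.~P. McAfee.
A dominant strategy double auction.
\emph{Journal of Economic Theory}, 56(2):434--450, 1992.

\bibitem[Myerson(1981)]{Myerson}
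R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Myerson and Satterthwaite(1983)]{MS}
R.~B. Myerson and M.~A. Satterthwaite.
Efficient mechanisms for bilateral trading.
\emph{Journal of Economic Theory}, 29(2):265--281, 1983.

\bibitem[Sarkar(2017)]{Sarkar}
S.~Sarkar.
Mechanism design for land acquisition.
\emph{International Journal of Game Theory}, 46, 2017.

\bibitem[Segal-Halevi et~al.(2018)]{MUDA}
E.~Segal-Halevi, A.~Hassidim, and Y.~Aumann.
MUDA: A truthful multi-unit double-auction mechanism.
In \emph{Proceedings of AAAI}, 2018. arXiv:1712.06848.

\end{thebibliography}

\appendix
\section{Welfare Analysis: Equal Shares and a Control Premium}
\label{app:equal}

Fix $\kappa\in(0,1)$, let $n$ be large, and let every agent hold $1/n$. Agent~1 cares only about reaching the stake $\kappa$, and the others have no use for additional shares:
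\[
v_1(x)=b\cdot\mathbf 1\{x\ge\kappa\},\qquad v_i(x)=c_i\min\{x,1/n\}\quad\text{for }i\ge2.
\]
If $\lfloor\kappa n\rfloor$ of the other agents leave and agent~1 receives their shares, we obtain a buyout with turnover at most $\kappa$ in which she reaches her target.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Write $\rho=\rho(\kappa)$ and $a=1-\rho<\kappa$. Let $b=\kappa-a-n^{-1/4}>0$ be commonly known. Let $c_i=(1-a/\xi_i)^+$, where the $\xi_i$ are independent and uniform on $(0,1]$. Thus $\Pr[c_i\le t]=a/(1-t)$ for $t\in[0,1-a]$. This distribution has an atom of mass $a$ at zero, and density $a/(1-t)^2$ above zero.

Take a Bayesian feasible mechanism. Let $L_i=(1/n-x_i)^+$ be the amount that agent $i\ge2$ sells, and let $\bar L_i(t)=\E[L_i\mid c_i=t]$. By the envelope formula and interim participation, the expected gain of type $c$ is at least $\int_c^{1-a}\bar L_i(t)\,dt$. The expected transfer to agent $i$ is her expected loss of value plus her expected gain, so it is at least
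\[
\int_0^{1-a}\bar L_i(t)\Big(\frac{at}{(1-t)^2}+\frac{a}{1-t}\Big)dt=\int_0^{1-a}\bar L_i(t)\frac{a}{(1-t)^2}\,dt=\E\big[L_i\mathbf 1\{c_i>0\}\big].
\]
In effect, every share bought from an owner with a positive value costs $1$ per unit.

Let $\mathcal A$ be the event $x_1\ge\kappa$, and let $Z$ be the total stake of the agents $i\ge2$ with $c_i=0$. On $\mathcal A$, the agents with $c_i>0$ sell at least $\kappa-1/n-Z$. The variable $Z$ has mean at most $a$ and standard deviation at most $1/(2\sqrt n)$. The total expected transfer to agents $2,\dots,n$ is therefore at least
\[
(\kappa-a)\Pr[\mathcal A]-\frac1n-\E[(Z-a)^+]\ge(\kappa-a)\Pr[\mathcal A]-n^{-1/2}.
\]
Agent~1 participates only if she expects to pay at most $b\Pr[\mathcal A]$. Since there is no expected deficit, $\Pr[\mathcal A]\le n^{-1/4}$. Agent $i\ge2$ never has a value above $c_i/n$, so
\[
\E[SW]\le\int_a^1\Big(1-\frac a\xi\Big)d\xi+n^{-1/4}=1-a+a\ln a+n^{-1/4}.
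\]

For the benchmark, let the $\lfloor\kappa n\rfloor$ agents with the lowest $\xi_i$ sell to agent~1. By the law of large numbers,
\[
\liminf_{n\to\infty}\E[\OPT_\kappa]\ge\kappa-a+\int_\kappa^1\Big(1-\frac a\xi\Big)d\xi=1-a+a\ln\kappa>0.
\]
Finally, substituting $1-a=\rho$ and $\ln a=\rho(\ln\kappa-1)$ gives
\[
1-a+a\ln a=\rho\,(1-a+a\ln\kappa).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:single}]
Let $b=\kappa-2/n$. Let $\lfloor\kappa n\rfloor-2$ of the agents $i\ge2$ have $c_i=0$, and let the rest have $c_i=1$. To reach her target, agent~1 must buy at least $\kappa-1/n$, so some agent with $c_i=1$ must sell. The price is then at least $1$, and agent~1 pays more than $b$, which would leave her worse off. She therefore never reaches her target, and $SW\le1-\kappa+O(1/n)$. On the other hand, the buyout in which the $\lfloor\kappa n\rfloor$ agents with the lowest $c_i$ sell to her has welfare $1-O(1/n)$.
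\end{proof}

\end{document}
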